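\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\newtheorem{lemma}{Lemma}[section]
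\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{The price of stability in dictionary-based model reduction\\ of holomorphic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dictionary-based method of [Balabanov and Nouy 2019, Part II] approximates each solution of a parameter-dependent equation with $r$ vectors from a dictionary. Its stability is controlled by restricted isometry constants. We determine how far these constants can be improved by the choice of the dictionary, when the solution map is holomorphic and bounded by one near a convex body in $\mathbb{R}^p$. Suppose that a dictionary, of any size, has condition number $\kappa$ on combinations of $\omega r$ vectors, where $\omega>2$ is fixed. We prove that its $r$-term error $\eps$ satisfies $\log(1/\eps)\le C(E+\Psi(E)\log\kappa)$, where $E=1+\log(1/d_{2r})$, $d_{2r}$ is the linear Kolmogorov width, and $\Psi(E)\sim\log E/\log\log E$. Thus a polynomially conditioned dictionary cannot beat a fixed power of the linear width. For an affine coercive problem on $\ell_2$, dictionaries of unrestricted size attain the bound up to a constant factor, for all $\kappa\ge1$ and all large $r$. The threshold $\omega=2$ is sharp: for $\omega<2$ and large $r$, every accuracy can be reached with $\kappa=\mathcal{O}(r)$ if the solution space is infinite-dimensional.
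\end{abstract}

\section{Introduction}

The subject of this article is the approximation of solutions of
\begin{equation}\label{eq:problem}
\bA(\mu)\bu(\mu)=\bb(\mu),\qquad \mu\in\cP,
\end{equation}
where $\bu(\mu)$ lies in a Hilbert space $U$ and $\cP\subset\mathbb{R}^p$. A linear reduced model uses one $r$-dimensional subspace for all $\mu$. Its error is at least the Kolmogorov width $d_r(\cM)$ of the solution manifold $\cM=\{\bu(\mu):\mu\in\cP\}$. To go below this width, one lets the subspace depend on $\mu$. It can be taken from a library~\cite{temlyakov,eftang,bonito}, or be spanned by $r$ vectors selected online from a dictionary~\cite{kaulmann,BN,nouypasco}.

For a linear model, stability costs no accuracy, since the basis can be orthogonalized~\cite[Proposition~3.5]{BN}. For a dictionary, the corresponding estimate of Balabanov and Nouy~\cite[Proposition~4.6]{BN} involves the restricted isometry property (RIP) constants of order $r$. These are poor when the dictionary contains nearby snapshots. Constants of higher order matter too. Those of order $2r$ control the coefficients when a perturbation changes the selected vectors. Those of order a larger multiple of $r$ appear in the guarantees for orthogonal matching pursuit~\cite{zhang,CDD}, which underlies the online solver of~\cite{BN}. Under a complexity hypothesis, general sparse least-squares solvers cannot avoid a dependence on such constants~\cite{LMW}. This leads to the question whether dictionaries have a substitute for orthogonalization. Can a degenerate dictionary be replaced by a well-conditioned one, perhaps much larger, of similar accuracy?

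The closest lower bounds that we know assume stability of the whole dictionary. Dahlke, Novak and Sickel~\cite{DNS} studied $r$-term widths over Riesz bases with a prescribed condition number. Elbr\"achter and Petersen~\cite{EP} recently bounded the approximation rates of certain function classes, for all dictionaries with a lower Riesz bound under a polynomial search constraint. Both assumptions force linear independence, whereas a dictionary with good RIP constants can be very redundant. The stable manifold widths of~\cite{CDPW} constrain an encoder and a decoder, and not a dictionary. The form of our result is inspired by the theorem of Platte, Trefethen and Kuijlaars~\cite{PTK} that fast approximation of analytic functions from equispaced samples is ill-conditioned. We are not aware of an earlier comparison between RIP dictionaries and linear widths of solution manifolds.

\subsection{Contributions and outline}

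All results on solution manifolds below assume that $\cP$ is a convex body and that $\bu$ is holomorphic and bounded by one in a complex neighborhood of $\cP$. Let $\kappa$ be the ratio of the RIP constants of order $\omega r$ of a dictionary, let $\eps$ be its $r$-term error, and put
\[
\Psi(x):=\frac{\log(x+16)}{\log\log(x+16)},\qquad x\ge0 .
\]
This function is increasing.

The first contribution is a lower bound that holds for each such manifold and does not involve the size of the dictionary. For $\omega>2$ and $d_{2r}(\cM)>0$,
\begin{equation}\label{eq:intro}
\log\frac1\eps\le C\big(E+\Psi(E)\log\kappa\big),\qquad E:=1+\log\frac1{d_{2r}(\cM)},
\end{equation}
where $C$ depends only on $\omega$, $\cP$ and the neighborhood. A second form of the bound shows that, for polynomially bounded $\kappa$ and any $\theta>0$, a single space of dimension $\mathcal{O}(r)$ essentially reaches the error $\eps^{1-\theta}$.

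The second contribution is that~\eqref{eq:intro} is optimal, including the factor $\Psi$. For an explicit affine coercive problem on $\ell_2$, each fixed $\omega>2$, all large $r$ and all $\kappa\ge1$, the best error over dictionaries of unrestricted size is
\[
\exp\Big(-\Theta\Big(r^{1/p}+\frac{\log r}{\log\log r}\,\log\kappa\Big)\Big).
\]

Finally, the obstruction disappears for $1\le\omega<2$. If $U$ is infinite-dimensional, any library of spaces of dimension at most $(2-\omega)r/4$ can be converted into a dictionary with $\kappa=\mathcal{O}(r)$. So the constants of order $r$ used in~\cite{BN} can be made polynomial at any accuracy, while those of order $2r$ cannot unless $d_{2r}(\cM)=0$.

Section~\ref{sec:prel} fixes the setting. Section~\ref{sec:lower} states the lower bounds and Section~\ref{sec:sharp} the constructions. Appendix~\ref{app:aux} contains two auxiliary lemmas, and Appendix~\ref{app:proofs} the proofs of the propositions.

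\section{Preliminaries}\label{sec:prel}

Let $U$ be a Hilbert space over $\mathbb{K}=\mathbb{R}$ or $\mathbb{C}$. We write $\|\cdot\|$ for its norm and for Euclidean norms, $\|\bz\|_0$ for the number of nonzero entries of $\bz$, and $|F|$ for the Lebesgue measure of $F\subset\mathbb{R}$. The linear width is $d_r(\cM)=\inf_{\dim W\le r}\sup_{\bu\in\cM}\dist(\bu,W)$.

\subsection{Restricted condition numbers}

A dictionary is a finite family $\cD=(\bw_k)_{k=1}^K$ in $U$. Its vectors need not be snapshots and need not be normalized. Put $\bU_K\bz:=\sum_kz_k\bw_k$ and
\[
\err_r(\cD):=\sup_{\mu\in\cP}\ \min_{\|\bz\|_0\le r}\|\bu(\mu)-\bU_K\bz\| .
\]
The RIP constants of~\cite{BN}, at a real order $\ell\ge1$, and their ratio are
\[
\Sigma^{\min}_\ell:=\min_{0<\|\bz\|_0\le\ell}\frac{\|\bU_K\bz\|}{\|\bz\|},\qquad
\Sigma^{\max}_\ell:=\max_{0<\|\bz\|_0\le\ell}\frac{\|\bU_K\bz\|}{\|\bz\|},\qquad
\kappa_\ell(\cD):=\frac{\Sigma^{\max}_\ell}{\Sigma^{\min}_\ell}.
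\]
We set $\kappa_\ell(\cD)=\infty$ if $\Sigma_\ell^{\min}=0$. The ratio is nondecreasing in $\ell$. The dictionary-based width of~\cite{BN} minimizes $\err_r(\cD)$ for a given $K$. We leave $K$ free and constrain the conditioning.

\begin{definition}
For $\omega\ge1$ and $\kappa\ge1$, the stable dictionary-based width is
\[
\sigma_r^{\omega,\kappa}(\cM):=\inf\{\err_r(\cD):\ \kappa_{\omega r}(\cD)\le\kappa\}.
\]
\end{definition}

Orthonormal bases of $r$-dimensional spaces show that $\sigma_r^{\omega,\kappa}(\cM)\le d_r(\cM)$.

\subsection{Holomorphic solution maps}

We use the following assumption.
\begin{itemize}
\item[(H)] The set $\cP\subset\mathbb{R}^p$ is compact and convex with nonempty interior. For some $\varrho>0$, the map $\bu$ extends holomorphically to $\{\mu\in\mathbb{C}^p:\dist(\mu,\cP)<\varrho\}$, and $\|\bu\|\le1$ there.
\end{itemize}
If $\mathbb{K}=\mathbb{R}$, the extension takes values in the complexification of $U$. Complexification changes neither the RIP constants nor the distance from a real vector to a span of dictionary vectors. On a convex body, (H) holds after scaling whenever $\bA$ and $\bb$ are analytic near $\cP$ and $\bA(\mu)$ is boundedly invertible for $\mu\in\cP$.

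On a ball of radius $h\le\varrho/2$ centered in $\cP$, the Taylor polynomial of degree less than $n$ has error at most $2(h/\varrho)^n$. Its coefficients span a space of dimension at most $n^p$. A fixed cover of $\cP$ by such balls gives
\begin{equation}\label{eq:taylor}
d_r(\cM)\le C\exp(-cr^{1/p}),
\end{equation}
with $c,C>0$ depending only on $\cP$ and $\varrho$.

\section{Lower bounds}\label{sec:lower}

\subsection{A single parameter}

The main step says that, along a short segment, only $2r$ vectors of a well-conditioned dictionary ever receive a significant coefficient.

\begin{proposition}\label{prop:segment}
There is an absolute constant $C_0\ge2$ with the following property. Let $0<\gamma\le1$, $0<\theta\le1/4$, $0<\eps<1$ and $R>1$. Let $\bu$ be holomorphic with $\|\bu\|\le1$ on $\{z\in\mathbb{C}:\dist(z,[0,1])<R\}$. Let $\cD$ be scaled so that $\Sigma^{\max}_{(2+\gamma)r}=1$, and put $\kappa:=\kappa_{(2+\gamma)r}(\cD)$. Let $\ba:[0,1)\to\mathbb{C}^K$ be measurable, with
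\[
\|\ba(t)\|_0\le r,\qquad \|\bu(t)-\bU_K\ba(t)\|\le\eps\qquad\text{for all }t\in[0,1).
\]
Put $q:=\log(1/\eps)/\log R$, and assume that
\begin{equation}\label{eq:hyp}
\log R\ge C_0\theta^{-2}\log(2/\gamma),\qquad C_0\Psi(q)\log(5\kappa r)\le\theta\log(1/\eps).
\end{equation}
Then at most $2r$ indices $k$ satisfy $\sup_t|a_k(t)|>\eps^{1-\theta}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

For a Riesz basis such a statement is easy. The coefficients are then close to holomorphic functions, and a holomorphic function that is large somewhere cannot be small on most of the segment. Under a RIP assumption there is no such coefficient map, and different points may use different vectors.

The proof lowers a threshold on the coefficients in stages. At each stage it finds the largest intervals on which few coefficients exceed the threshold. Since $\ba(t)$ has only $r$ nonzero entries, most stages add few vectors. The supports from many intervals can then be merged into one well-conditioned set. Propagation of smallness shows that, at the $j$-th stage, a quantity playing the role of a local polynomial degree drops by a factor of order $\sqrt j$. This quantity starts below $q$ and stays above a constant, so there can be only $\mathcal{O}(\Psi(q))$ stages. Each stage costs a fixed power of $\kappa r$ in accuracy.

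\subsection{Several parameters}

Applying Proposition~\ref{prop:segment} along rays gives the main result.

\begin{proposition}\label{prop:main}
Assume {\rm(H)} and let $0<\gamma\le1$. Let $\cD$ be a dictionary with $\kappa:=\kappa_{(2+\gamma)r}(\cD)<\infty$ and $\err_r(\cD)\le\eps$, where $0<\eps<1$.
\begin{enumerate}[(i)]
\item For each $0<\theta<1$ there is an integer $C=C(\cP,\varrho,\gamma,\theta)$ such that
\[
d_{Cr}(\cM)\le(5\kappa r)^{C\Psi(\log(1/\eps))}\,\eps^{1-\theta}.
\]
\item There is $C=C(\cP,\varrho)$ such that, if $d_{2r}(\cM)>0$ and $E:=1+\log(1/d_{2r}(\cM))$, then
\[
\log(1/\eps)\le C\big(E\log(2/\gamma)+\Psi(E)\log\kappa\big).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

Taking $\gamma=\min\{1,\omega-2\}$ in (ii) gives~\eqref{eq:intro} and the following consequence.

\begin{corollary}\label{cor:linear}
Assume {\rm(H)}, $\omega>2$ and $d_{2r}(\cM)>0$. If $\log\kappa\le E/\Psi(E)$, then
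\[
\big(d_{2r}(\cM)/e\big)^{C}\le\sigma_r^{\omega,\kappa}(\cM)\le d_r(\cM),\qquad C=C(\cP,\varrho,\omega).
\]
\end{corollary}

By~\eqref{eq:taylor}, the condition on $\kappa$ holds for large $r$ whenever $\kappa\le\exp(r^\beta)$ with a fixed $\beta<1/p$. The order $2r$ itself is covered by the choice $\gamma=1/(2r)$, which gives
\begin{equation}\label{eq:two}
\log(1/\eps)\le C\big(E\log(4r)+\Psi(E)\log\kappa_{2r}(\cD)\big).
\end{equation}
In particular, $\sigma_r^{2,\kappa}(\cM)>0$ for every finite $\kappa$ if $d_{2r}(\cM)>0$.

\begin{remark}
The online solver of~\cite{BN} works with the image of the dictionary under $\bA(\mu)$ and a random sketch. Suppose that this map multiplies the norm of each $\ell$-term combination by a factor in $[c_1,c_2]$. Then the image has restricted condition number at least $(c_1/c_2)\kappa_\ell(\cD)$. Hence the ill-conditioning persists in an accurate sketch of a well-conditioned operator.
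\end{remark}

\section{Sharpness}\label{sec:sharp}

\subsection{Orders below $2r$}

Neighboring spaces of an accurate library nearly intersect, so the union of their bases is usually degenerate. One can, however, spread each space over a block of $r$ vectors in such a way that a near dependence requires almost all vectors of two blocks.

\begin{proposition}\label{prop:library}
Let $U$ be infinite-dimensional and $0<\gamma\le1$. Let $W_1,\dots,W_N\subset U$ be nonzero subspaces of dimension at most $\gamma r/4$. There is a dictionary $\cD$ of $rN$ unit vectors such that each $W_i$ lies in the span of $r$ of them and
\[
\kappa_{(2-\gamma)r}(\cD)\le C_\gamma r ,
\]
where $C_\gamma$ depends only on $\gamma$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

Apply this with $\gamma=2-\omega$ to two libraries. The first consists of the lines through the points of a fine net of $\cM$. The second consists of the Taylor spaces of degree about $(\gamma r/4)^{1/p}$ on at most $r$ balls of radius $\mathcal{O}(r^{-1/p})$ covering $\cP$, a piecewise polynomial library as in~\cite{bonito}. This gives the two assertions of the next corollary.

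\begin{corollary}\label{cor:below}
Assume {\rm(H)}, $\dim U=\infty$ and $1\le\omega<2$. There are $c,C>0$ such that, for all large $r$, we have $\sigma_r^{\omega,Cr}(\cM)=0$. Moreover, some dictionary with at most $r^2$ vectors satisfies $\kappa_{\omega r}(\cD)\le Cr$ and $\err_r(\cD)\le\exp(-cr^{1/p}\log r)$.
\end{corollary}

\subsection{Dependence on the condition number}

Let $U$ be the real space $\ell_2(\mathbb{N}_0^p)$ with canonical basis $(\be_\alpha)$. Let $\bS_i$ be the shift that increases $\alpha_i$ by one. Consider~\eqref{eq:problem} with
\begin{equation}\label{eq:model}
\cP=[0,1]^p,\qquad \bA(\mu)=\bI-\frac1{4p}\sum_{i=1}^p\mu_i\bS_i,\qquad \bb=\tfrac12\be_0 .
\end{equation}
This problem is affine and coercive, with $\|\bA(\mu)-\bI\|\le1/4$ on $\cP$. The Neumann series shows that (H) holds with $\varrho=1$ and that
\begin{equation}\label{eq:series}
\bu(\mu)=\sum_\alpha c_\alpha\mu^\alpha\be_\alpha,\qquad c_\alpha=\frac{|\alpha|!}{2\,\alpha!\,(4p)^{|\alpha|}}\ge\tfrac12(4p)^{-|\alpha|}.
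\end{equation}

\begin{proposition}\label{prop:sharp}
Let $\cM$ be the solution manifold of~\eqref{eq:model}, and let $\omega>2$. There are $c,C,r_0>0$, depending only on $p$ and $\omega$, such that for all $r\ge r_0$ and all $\kappa\ge1$,
\[
c\big(r^{1/p}+\Psi(r)\log\kappa\big)\le\log\frac1{\sigma_r^{\omega,\kappa}(\cM)}\le C\big(r^{1/p}+\Psi(r)\log\kappa\big).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The construction first adds mutually orthogonal perturbations of size $\tau$ to the snapshots on a grid. This bounds $\Sigma^{\min}_\ell$ below by $\tau$, but creates an error of order $\tau$. A second layer, on a finer grid and of lower polynomial degree, cancels that error and is perturbed in turn. After $m$ layers the error is of order $\tau^m$, while the condition number stays of order at most $\tau^{-2}$. The degrees of successive layers differ by a factor of order $m^2$, so $r$ vectors can accommodate a number of layers of order $\Psi(r)$.

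For problem~\eqref{eq:model}, the accuracy $\exp(-cr^{1/p}\log r)$ of Corollary~\ref{cor:below} therefore has very different prices on the two sides of the threshold. For $\omega<2$ it is reached with $\kappa=\mathcal{O}(r)$. For $\omega>2$ the required condition number is $\exp(\Theta(r^{1/p}\log\log r))$.

\section{Conclusion}

For holomorphic problems, dictionaries have no substitute for orthogonalization at orders $\omega r$ with $\omega>2$. Any gain beyond a fixed power of the linear width must be paid for in conditioning, and Proposition~\ref{prop:sharp} gives the worst-case exchange rate. At orders below $2r$, polynomial conditioning is compatible with arbitrary accuracy in an infinite-dimensional space.

Our constants depend on $\cP$ and $\varrho$. The results therefore allow large gains at moderate $r$ for advection-dominated problems such as the benchmark of~\cite{BN}, and they say nothing about solution maps that are not holomorphic. The constructions use vectors that are not snapshots. We do not know whether the factor $\log(4r)$ in~\eqref{eq:two} is needed, or whether the factor $\Psi$ is needed for dictionaries of polynomial size.

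\appendix

\section{Auxiliary results}\label{app:aux}

The first lemma is a form of the classical two-constants theorem (see~\cite{ransford}).

\begin{lemma}\label{lem:small}
Let $z_0\in\mathbb{R}$ and $\Delta:=\log(\rho/h)\ge1$. Let $f$ be holomorphic on $|z-z_0|<\rho$ with values in a Hilbert space, and $\|f\|\le e^{-x}$ there. Suppose that $\|f\|\le e^{-x'}$, with $x'\ge x$, on a set $F\subset[z_0-h,z_0+h]$ of positive measure. Let $V\ge0$ satisfy
\[
\frac1{|F|}\int_F\log\frac h{|s-t|}\,dt\le V\qquad\text{for all }s\in\mathbb{R}.
\]
Then, for $|z-z_0|\le h$,
\[
-\log\|f(z)\|\ \ge\ x+(x'-x)\frac{\Delta-1}{\Delta+V+1}\ =\ x'-(x'-x)\frac{V+2}{\Delta+V+1}.
\]
One may always take $V=\log(2eh/|F|)$.
\end{lemma}
\begin{proof}
Normalize $z_0=0$ and $\rho=1$. The Green potential
\[
g(z):=\frac1{|F|}\int_F\log\frac{|1-tz|}{|z-t|}\,dt
\]
is continuous on the closed unit disc, harmonic off $\overline F$, and zero on the unit circle. Since $h\le1/e$, we have $g\le\Delta+V+1$ on $\overline F$ and $g\ge\Delta-1$ on $|z|\le h$. The function $\log\|f\|+x+(x'-x)g/(\Delta+V+1)$ is subharmonic off $\overline F$. It is nonpositive on $\overline F$ and has nonpositive upper limits at the circle. The maximum principle gives the claim. For a given $|F|$, the integral defining $V$ is largest when $F$ is an interval centered at $s$, which gives the last assertion.
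\end{proof}

The second lemma restates the known robustness of Gaussian frames to erasures~\cite{FM,wang}. We include the short proof.

\begin{lemma}\label{lem:block}
For $0<\gamma\le1$ there is $c_\gamma>0$ with the following property. For all integers $1\le n\le\gamma b/4$ there is $\bZ\in\mathbb{R}^{b\times n}$ with orthonormal columns such that
$\|(\bI-\bZ\bZ^{\mathrm T})\bz\|\ge c_\gamma\|\bz\|$
for every $\bz\in\mathbb{K}^b$ with at least $\gamma b/2$ zero entries.
\end{lemma}
\begin{proof}
Let $\bG$ be a standard Gaussian $b\times n$ matrix. Then $\|\bG\|\le4\sqrt b$ with probability at least $1/2$. Put $s:=\lceil\gamma b/2\rceil\ge2n$ and let $0<t<1$. For a unit vector $\by$ and a set $J$ of $s$ rows, bounding the Gaussian density gives $\mathbb{P}(\|\bG_J\by\|\le t\sqrt b)\le(t\sqrt{2e/\gamma})^s$. There are at most $4^{s/\gamma}$ sets $J$, and the unit sphere has a $(t/8)$-net with at most $(24/t)^{s/2}$ points. For $t$ small in terms of $\gamma$, the union bound over all these is less than $1/2$.

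Hence some $\bG$ satisfies $\|\bG_J\by\|\ge t\sqrt b/2\ge(t/8)\|\bG\by\|$ for all $J$ and all unit $\by$. Let the columns of $\bZ$ be an orthonormal basis of its range. Then $\|\bZ_J\by\|\ge(t/8)\|\by\|$ for real, and hence complex, $\by$. If $\bz=\bZ\by+\bv$ with $\bZ^{\mathrm T}\bv=0$ vanishes on $J$, then $\|\bv\|\ge\|\bZ_J\by\|\ge(t/8)\|\by\|$. So $\|\bz\|\le(1+8/t)\|\bv\|$.
\end{proof}

\section{Proofs of propositions}\label{app:proofs}

In the first two proofs the dictionary is scaled so that $\Sigma^{\max}_{(2+\gamma)r}=1$, and hence $\Sigma^{\min}_{(2+\gamma)r}=1/\kappa$. For an index set $T$ with $\#T\le2r$, let $\ba_T$ be the coefficient vector, supported in $T$, of the orthogonal projection of $\bu$ on $\mathrm{span}\{\bw_k:k\in T\}$. Put $\be_T:=\bu-\bU_K\ba_T$. Both maps are holomorphic where $\bu$ is, and they satisfy
\[
\|\ba_T\|\le\kappa,\qquad\|\be_T\|\le1,\qquad\|\be_T\|\le\|\be_{T'}\|\ \text{ for }T'\subset T.
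\]

\begin{proof}[Proof of Proposition~\ref{prop:segment}]
\emph{Step 1: parameters.}
Put $X:=\log(1/\eps)$, $Y:=\log R$ and $\lambda:=\log(5\kappa r)$, so that $q=X/Y$. For $j\ge1$ define
\[
\delta_j:=\gamma2^{-j-2},\qquad v_j:=\log(81/\delta_j^2),\qquad L_j:=\lceil\sqrt j\,\rceil,\qquad g_j:=16^{-j}\sqrt{(j-1)!}\;L_j^{-8L_j}.
\]
Let $m\ge2$ be the least integer with $g_m>3q$. Since $\log g_j=\frac12j\log j-\mathcal{O}(j)$, we have $m=\mathcal{O}(\Psi(q))$. Also $v_{j+1}=\mathcal{O}(j\log(2/\gamma))$. For a large absolute constant $C_0$, assumption~\eqref{eq:hyp} thus gives
\begin{equation}\label{eq:large}
32m\lambda\le\theta X,\qquad\theta^2Yg_j\ge2^{2j+7}v_{j+1}\quad\text{for all }j\ge1.
\end{equation}
Define
\[
\eta_1:=(1-\theta)X,\qquad\eta_j:=\tfrac12\theta X(2^{-j}+1/m)\quad(j\ge2),\qquad x_j:=\eta_1+\dots+\eta_j,\qquad x_0:=0.
\]
The $\eta_j$ decrease, and
\begin{equation}\label{eq:gaps}
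\eta_j\ge16\lambda,\qquad\eta_j\ge\theta X2^{-j-1},\qquad x_m+\lambda\le X.
\end{equation}

For $1\le j\le m$ let $S_j(t):=\{k:|a_k(t)|>e^{-x_j}\}$, and let $\ba^{(j)}(t)$ be the restriction of $\ba(t)$ to $S_j(t)$. Then $\|\bu(t)-\bU_K\ba^{(j)}(t)\|\le2\sqrt r\,e^{-x_j}$. If $S_j(t)\subset T$ and $\#T\le2r$, orthogonal projection gives
\begin{equation}\label{eq:trunc}
\|\be_T(t)\|\le2\sqrt r\,e^{-x_j},\qquad\|\ba_T(t)-\ba^{(j)}(t)\|\le2\kappa\sqrt r\,e^{-x_j}.
\end{equation}
We suppose that $\#\bigcup_{t\in[0,1)}S_1(t)>2r$ and derive a contradiction.

\medskip\noindent\emph{Step 2: the induction.}
We construct measurable sets $[0,1)=G_0\supset G_1\supset\dots\supset G_m$. Each $G_j$ is covered by finitely many disjoint half-open dyadic intervals, and each of these carries an index set. For $t\in G_j$, let $I_j$ be the interval containing $t$, $\rho_j$ its length, and $T_j$ its index set. They will satisfy $I_j\subset I_{j-1}$ and $T_j\supset T_{j-1}$. We start with $I_0:=[0,1)$, $T_0:=\emptyset$ and, as an exception, $\rho_0:=R$. For $j\ge1$ put
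\[
\Delta_j:=\log(\rho_{j-1}/\rho_j)\ge0,\qquad s_j:=\Delta_j/\eta_j.
\]
(The number $1/s_j$ is the local degree mentioned in Section~\ref{sec:lower}.) For every $t\in G_j$ we maintain three properties:
\begin{enumerate}[(a)]
\item $\|\be_{T_j}(z)\|\le\exp(-x_j+\eta_{j+1}/4)$ for all complex $z$ with $\dist(z,I_j)<\rho_j$;
\item $\#(T_j\setminus\supp\ba(t))\le(\delta_1+\dots+\delta_j)r\le\gamma r/4$;
\item $s_j\ge g_j/q$, if $j\ge1$.
\end{enumerate}
They hold for $j=0$. Property (b) gives $\#T_j\le(1+\gamma/4)r$. By~\eqref{eq:large} and~\eqref{eq:gaps}, property (c) gives
\begin{equation}\label{eq:room}
\Delta_j\ge2^{j+6}v_{j+1}/\theta,\qquad\eta_{j+1}s_j\ge16v_j.
\end{equation}

\medskip\noindent\emph{Step 3: the intervals of level $j$.}
Suppose that level $j-1$ is complete. Call a dyadic interval $J\subset I_{j-1}$ \emph{$j$-admissible} if
\[
\#\bigcup_{t\in J\cap G_{j-1}}S_j(t)\le2r.
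\]
We use the following criterion. Let $T\supset T_{j-1}$ satisfy
\begin{equation}\label{eq:size}
\#T\le(1+\gamma/4)r\qquad\text{or}\qquad\#(T\setminus T_{j-1})\le r/2.
\end{equation}
Then
\begin{equation}\label{eq:criterion}
\|\be_T\|\le3e^{-x_j-\lambda}\text{ on }J\quad\Longrightarrow\quad J\text{ is $j$-admissible}.
\end{equation}
Indeed, in both cases of~\eqref{eq:size} we have $\#T\le2r$ and $\#(T\cup\supp\ba(t))\le(2+\gamma)r$ for $t\in J\cap G_{j-1}$. In the second case this uses (b). For such $t$,
\[
\|\ba(t)-\ba_T(t)\|\le\kappa(\eps+\|\be_T(t)\|)\le4\kappa e^{-x_j-\lambda}\le e^{-x_j},
\]
so $S_j(t)\subset T$.

Fix $t\in G_{j-1}$ and take $T:=T_{j-1}\cup\supp\ba(t)$. This set satisfies the first case of~\eqref{eq:size}, and $\|\be_T(t)\|\le\eps$. By (a) and the Schwarz lemma applied to $\be_T-\be_T(t)$,
\[
\|\be_T(z)\|\le\eps+2\exp(-x_{j-1}+\eta_j/4-2\eta_j)\le3e^{-x_j-\lambda}\qquad\text{for }|z-t|\le\rho_{j-1}e^{-2\eta_j}.
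\]
So every dyadic $J\subset I_{j-1}$ that contains $t$ and has length at most $\rho_{j-1}e^{-2\eta_j}$ is $j$-admissible.

Define $I_j$ as the largest $j$-admissible interval containing $t$. These intervals are disjoint or equal, and finite in number. For $j\ge2$ we obtain $\Delta_j\le2\eta_j+\log2$, and hence
\begin{equation}\label{eq:upper}
s_j\le3.
\end{equation}
By our supposition, $I_1\ne I_0$.

\medskip\noindent\emph{Step 4: the index sets of level $j$.}
Let $I$ be an interval of level $j$ and $G:=I\cap G_{j-1}$. If $|G|<\delta_j|I|$, discard all of $G$. Otherwise put $T:=\bigcup_{t\in G}S_j(t)$, so that $\#T\le2r$, and define
\[
T':=\big\{k\in T:\ |\{t\in G:k\notin S_j(t)\}|\le\delta_j^2|I|\big\},\qquad T_j:=T_{j-1}\cup T'.
\]
Consider the function $\be_T/(2\sqrt r)$ and the functions $(\ba_T)_k/(2\kappa\sqrt r)$ for $k\in T\setminus T'$. Each is bounded by one. By~\eqref{eq:trunc}, each is bounded by $e^{-x_j}$ on a subset of $I$ of measure at least $\delta_j^2|I|$.

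Apply Lemma~\ref{lem:small} at the midpoint of $I$, with $\rho=R$, $h=2|I|$ and $V=\log(4e/\delta_j^2)$. We have $V+2\le v_j$ and $\Delta+V+1\ge y:=\log(R/|I|)$. Moreover $y\ge2^{j+5}v_j/\theta$. For $j=1$ this follows from $y\ge Y$ and~\eqref{eq:large}, and for $j\ge2$ from $y\ge\Delta_{j-1}$ and~\eqref{eq:room}. Within distance $|I|$ of $I$, all these functions are therefore bounded by
\[
\exp(-x_j+Xv_j/y)\le\exp(-x_j+\eta_{j+1}/8).
\]
On that region,
\[
\|\be_{T_j}\|\le\|\be_{T'}\|\le\|\be_T\|+\|(\ba_T)_{T\setminus T'}\|\le5\kappa r\exp(-x_j+\eta_{j+1}/8).
\]
Since $\lambda\le\eta_{j+1}/16$, this is the bound in (a).

Next, $\int_G\#(T'\setminus S_j(t))\,dt\le2r\delta_j^2|I|$. Discard the points of $G$ with $\#(T'\setminus S_j(t))>\delta_jr$. They have measure at most $2\delta_j|I|$, and (b) holds at the remaining points. Intervals in which no point remains are dropped.

Let $G_j'$ be the set of remaining points in all intervals. Then $|G_{j-1}\setminus G_j'|\le2\delta_j$, and (a) and (b) hold on $G'_j$. For $j=1$ we put $G_1:=G_1'$. Property (c) holds there because $s_1\ge Y/X=1/q$.

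\medskip\noindent\emph{Step 5: merging supports.}
Let $1\le j<m$. Suppose that level $j$ is complete and that Steps 3 and 4 have produced $G'_{j+1}$. Fix an interval $I_j$ meeting $G'_{j+1}$, and put $d:=\delta_j\rho_j/(2L_j)$. Call $t\in I_j\cap G'_{j+1}$ \emph{$j$-light} if
\[
\#(T_{j+1}(t)\setminus T_{j-1})\le r/(2L_j).
\]
Let $t_1,\dots,t_L\in I_j\cap G'_{j+1}$ have mutual distances at least $d$. Assume either that $L=1$, or that $L=L_j$ and all these points are $j$-light. We claim that
\begin{equation}\label{eq:growth}
\max_i s_{j+1}(t_i)>Ls_j/16 .
\end{equation}

The set $T:=\bigcup_iT_{j+1}(t_i)$ contains $T_{j-1}$ and satisfies~\eqref{eq:size}. Put $\Delta':=\max_i\Delta_{j+1}(t_i)$. Inside each $I_{j+1}(t_i)$ choose an interval $F_i$ of length $de^{-\Delta'}/4$ whose closure contains $t_i$. Let $F:=\bigcup_iF_i$. The $F_i$ are disjoint, and any real $s$ is at distance less than $d/4$ from at most one of them. The mean of $\log(\rho_j/|s-t|)$ over that interval is at most $\log(8e\rho_j/d)+\Delta'$. Over each of the others it is at most $\log(4\rho_j/d)$. So in Lemma~\ref{lem:small}, with $h=\rho_j$, we may take
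\[
V=\log(8e\rho_j/d)+\Delta'/L.
\]
Since $L_j\le1/(4\delta_j)$, we have $V+2\le v_j+\Delta'/L$.

We know that $I_j\ne I_{j-1}$, by Step 3 if $j=1$ and by~\eqref{eq:room} otherwise. So the dyadic parent $J$ of $I_j$ lies in $I_{j-1}$ and is not $j$-admissible. Apply Lemma~\ref{lem:small} to $\be_T$ at the midpoint of $J$, with $\rho=\rho_{j-1}$ and $h=\rho_j$. By (a) at levels $j-1$ and $j+1$, we may use
\[
x=x_{j-1}-\eta_j/4,\qquad x'=x_{j+1}-\eta_{j+2}/4.
\]
By~\eqref{eq:criterion}, the resulting lower bound for $-\log\|\be_T\|$ on $J$ is less than $x_j+\lambda$. After rearranging, this says
\[
(x'-x_j-\lambda)(\Delta_j-1)<(x_j+\lambda-x)(V+2).
\]
Here $x'-x_j-\lambda\ge\eta_{j+1}/2$, $x_j+\lambda-x\le2\eta_j$ and $\Delta_j-1\ge\Delta_j/2$. Hence
\[
\eta_{j+1}s_j/8<v_j+\Delta'/L.
\]
By~\eqref{eq:room} we get $\Delta'>L\eta_{j+1}s_j/16$, which is~\eqref{eq:growth}.

\medskip\noindent\emph{Step 6: completing the level.}
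The case $L=1$ of~\eqref{eq:growth} gives $s_{j+1}>s_j/16$ on $G'_{j+1}$. Obtain $G_{j+1}$ from $G'_{j+1}$ by discarding the $j$-light points with $s_{j+1}\le L_js_j/16$. In a given $I_j$, no $L_j$ of these points have mutual distances at least $d$. They are therefore covered by fewer than $L_j$ intervals of length $2d$, and have measure at most $\delta_j\rho_j$. So $|G'_{j+1}\setminus G_{j+1}|\le\delta_j$.

Let $t\in G_{j+1}$. Its index sets are nested, so
\[
\sum_{i=1}^j\#(T_{i+1}\setminus T_{i-1})\le2\,\#T_{j+1}\le4r.
\]
Thus $t$ fails to be $i$-light for at most $8L_{j+1}$ indices $i\le j$. It follows that
\[
s_{j+1}\ge s_1\,16^{-j}\,L_{j+1}^{-8L_{j+1}}\prod_{i=1}^jL_i\ge g_{j+1}/q.
\]
This is (c), and the induction is complete.

Finally, $|G_m|\ge1-3\sum_j\delta_j\ge1/4$. At a point of $G_m$ we have $s_m\ge g_m/q>3$, which contradicts~\eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
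We keep the notation $X,Y,\lambda$ and $S_1$. There are finitely many supports, so we can choose best $r$-term coefficients $\ba(\mu)$ as a Borel function of $\mu$.

\medskip\noindent\emph{A local statement.}
Let $\theta\le1/4$ and $R$ satisfy~\eqref{eq:hyp} and $Y\ge2\log(81p)/\theta$. Let $\cP'\subset\cP$ be a convex body of diameter at most $\varrho/R$. We claim that there is an index set $T_*$ with
\begin{equation}\label{eq:local}
\#T_*\le2r,\qquad\|\be_{T_*}\|\le\eps^{1-3\theta}\ \text{ on }\cP'.
\end{equation}
Let $T_*$ consist of the indices $k$ such that $|a_k(\mu_0)|>\eps^{1-2\theta}$ for some $\mu_0\in\cP'$. Fix such $k$ and $\mu_0$. On any segment $\mu_0+t(\mu'-\mu_0)$ with $\mu'\in\cP'$, Proposition~\ref{prop:segment} applies. So $T:=\bigcup_{t\in[0,1)}S_1(t)$ has at most $2r$ elements, and $k\in S_1(0)$.

Suppose that $a_k$ vanishes for a set of $t$ of measure at least $1/(2p)$. Use~\eqref{eq:trunc}, and apply Lemma~\ref{lem:small} to $(\ba_T)_k/(2\kappa\sqrt r)$ with $z_0=0$, $h=1$, $\rho=R$ and $V=\log(4ep)$. We obtain
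\[
|a_k(\mu_0)|\le4\kappa\sqrt r\,\exp\big(-(1-\theta)X+X\log(81p)/Y\big)\le\eps^{1-2\theta},
\]
a contradiction. So on every such segment, $a_k$ vanishes for a set of $t$ of measure less than $1/(2p)$.

In polar coordinates about $\mu_0$, the normalized volume of $\cP'$ is a mixture of the measures $pt^{p-1}dt\le p\,dt$ on such segments. Hence $a_k\ne0$ on at least half of $\cP'$. Integrating $\|\ba(\mu)\|_0\le r$ gives $\#T_*\le2r$. Dropping the coefficients outside $T_*$ leaves an error at most $\eps+\sqrt r\,\eps^{1-2\theta}\le\eps^{1-3\theta}$. This proves~\eqref{eq:local}.

\medskip\noindent\emph{Part (i).}
Use the local statement with $\theta/4$ in place of $\theta$, and fix $R\ge e$ large in terms of $p,\gamma,\theta$. Then $\Psi(q)\le\Psi(X)$. If the second condition in~\eqref{eq:hyp} fails, the right-hand side of (i) is at least one for $C\ge4C_0/\theta$, and there is nothing to prove. Otherwise cover $\cP$ by convex bodies $\cP'\subset\cP$ of diameter at most $\varrho/R$. Their number depends only on $\cP,\varrho,R$. The sum of the spaces given by~\eqref{eq:local} has dimension at most $Cr$ and error at most $\eps^{1-\theta}$.

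\medskip\noindent\emph{Part (ii).}
Fix a ball in $\cP$ with center $\mu_*$ and radius $\rho_*\le\varrho/2$. Suppose that $R\ge e^2$ satisfies the conditions of the local statement with $\theta=1/6$. On the concentric ball of radius $\rho_*/R$ we get a set $T_*$ with $\|\be_{T_*}\|\le e^{-X/2}$.

Restrict $\be_{T_*}$ to a segment from $\mu_*$ to a point of $\cP$, parametrized by arc length. Apply Lemma~\ref{lem:small} with $z_0=0$, $\rho=\varrho$, $h=\varrho/e^2$ and $F=[0,\rho_*/R]$. Here $V=Y+\mathcal{O}(1)$, so $-\log\|\be_{T_*}\|\ge cX/Y$ on $[0,h]$. Now move the center along the segment in steps of length $h$, taking for $F$ the preceding interval of length $h$. Each step divides the lower bound by at most $3+\log(2e)<5$. After a bounded number of steps we conclude that
\begin{equation}\label{eq:global}
E-1=\log(1/d_{2r}(\cM))\ge c_1X/Y,\qquad c_1=c_1(\cP,\varrho)>0.
\end{equation}

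Now suppose that $X\ge C(E\log(2/\gamma)+\Psi(E)\lambda)$, and choose $Y:=c_1X/E$. Then $q=E/c_1$, so $\Psi(q)=\mathcal{O}(\Psi(E))$, and $Y\ge c_1C\log(2/\gamma)$. For $C$ large, all conditions of the local statement hold. Then~\eqref{eq:global} gives $E-1\ge E$, which is false. Therefore
\[
X<C\big(E\log(2/\gamma)+\Psi(E)\log(5\kappa r)\big).
\]
By~\eqref{eq:taylor} and $E\ge1$ we have $E\ge cr^{1/p}$. Hence $\Psi(E)\log(5r)=\mathcal{O}(E)$, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:library}]
Enlarging the spaces, we may assume that all have dimension $n=\lfloor\gamma r/4\rfloor$. Take $\bZ$ from Lemma~\ref{lem:block} with $b=r$. Let $\bV_i:\mathbb{K}^n\to W_i$ be isometries. Let $\bJ_i:\mathbb{K}^r\to U$ be isometries whose ranges are orthogonal to each other and to all the $W_j$. The dictionary consists of the columns of the blocks
\begin{equation}\label{eq:blocks}
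\bV_i\bZ^{\mathrm T}+\bJ_i(\bI-\bZ\bZ^{\mathrm T}).
\end{equation}
Each block is an isometry and maps $\bZ\by$ to $\bV_i\by$. So the vectors have norm one, $W_i$ lies in the span of the $i$-th block, and $\Sigma^{\max}_{2r}\le\sqrt{2r}$.

Let $\|\bz\|_0\le(2-\gamma)r$. At most one block of $\bz$ has more than $(1-\gamma/2)r$ nonzero entries. Let $\bz'$ be $\bz$ with that block, if any, set to zero. Projecting on the ranges of the $\bJ_i$ gives $\|\bU_K\bz\|\ge c_\gamma\|\bz'\|$. Moreover,
\[
\|\bz-\bz'\|=\|\bU_K(\bz-\bz')\|\le\|\bU_K\bz\|+\sqrt{2r}\,\|\bz'\|.
\]
Hence $\|\bz\|\le C\sqrt r\,\|\bU_K\bz\|$ with $C$ depending only on $\gamma$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Constants depend only on $p$ and $\omega$, and $r$ is large.

\medskip\noindent\emph{Step 1: the lower bound on the width.}
Let $W$ be a space of dimension at most $2r$ that approximates $\cM$ with error $d$. Put $k:=\lceil(4r)^{1/p}\rceil$. Let $\Pi$ be the orthogonal projection on the span of the $k^p\ge4r$ vectors $\be_\alpha$ with $\max_i\alpha_i<k$. One of these vectors is at distance at least $1/\sqrt2$ from $\Pi W$.

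The component of $\Pi\bu(\mu)$ orthogonal to $\Pi W$ is a polynomial of degree less than $k$ in each variable, bounded by $d$ on $[0,1]^p$. Bernstein's growth inequality and Cauchy's estimate bound its monomial coefficients by $6^{pk}d$. By~\eqref{eq:series}, $c_\alpha\dist(\be_\alpha,\Pi W)\le6^{pk}d$ for each of these $\alpha$. Hence $d_{2r}(\cM)\ge\exp(-Cr^{1/p})$. Proposition~\ref{prop:main}(ii) now gives the right-hand inequality.

For the left-hand inequality, \eqref{eq:taylor} gives $\sigma_r^{\omega,\kappa}(\cM)\le\exp(-cr^{1/p})$. This suffices when $\log\kappa<r^{1/(2p)}$. It remains to prove that
\begin{equation}\label{eq:goal}
\sigma_r^{\omega,\kappa}(\cM)\le\kappa^{-c\Psi(r)}\qquad\text{when }\log\kappa\ge r^{1/(2p)}.
\end{equation}

\medskip\noindent\emph{Step 2: parameters.}
For an integer $m$ put $n:=\lceil2^{p+2}\omega m\rceil$ and $B:=2pnm$. Take the largest $m$ with $B^m\le r^{1/(4p)}$. Since $2\le B\le Cm^2$, we have $c\Psi(r)\le m\le C\log r$. Let $N$ be the largest integer with $N^{pnB^m}\le\kappa^{1/4}$. Then $N\ge2$. Define
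\[
b:=\Big\lfloor\frac r{2^pm}\Big\rfloor,\qquad\tau:=N^{-pnB^m},\qquad h_j:=N^{-B^j}\quad(0\le j\le m),\qquad q_j:=B^{m+1-j}\quad(1\le j\le m).
\]
Since $N^2\ge N+1$, we have $\kappa^{1/8}\le1/\tau\le\kappa^{1/4}$. Also,
\begin{equation}\label{eq:relations}
(h_j/h_{j-1})^{q_j}\le\tau^m\quad(1\le j\le m),\qquad nq_{j+1}\le q_j,\quad h_j^{pnq_{j+1}}=\tau\quad(1\le j<m).
\end{equation}
We write $a\lesssim a'$ for $a\le r^{Cq_1}a'$. Since $q_1\le r^{1/(4p)}$, any such factor $r^{Cq_1}$ is at most $\kappa^{1/16}$ for large $r$.

\medskip\noindent\emph{Step 3: smooth local interpolation.}
Fix a smooth function $\varphi$ supported in $[-1,1]$ with $\sum_{i\in\mathbb{Z}}\varphi(\cdot-i)=1$ and $|\varphi^{(k)}|\le C^{k+1}(k!)^2$. For instance, convolve the indicator of $[-\frac12,\frac12]$ with the normalized bump $\exp(-1/(1-4t^2))$ on $(-\frac12,\frac12)$.

For $1\le j\le m$ and $i\in\{0,\dots,1/h_j\}^p$, consider the box $(h_ji+[-h_j,h_j]^p)\cap\cP$. Equip it with the equispaced tensor grid having $q_j$ points in each direction. Let $\cX_j$ be the disjoint union of these grids, and $H_j:=\mathbb{R}^{\cX_j}$. For a node $s$ of the $i$-th box, with tensor Lagrange polynomial $l_s$, put
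\[
\Phi_j(\mu)_s:=l_s(\mu)\prod_{k=1}^p\varphi(\mu_k/h_j-i_k).
\]
This defines a smooth map $\Phi_j:\cP\to H_j$. At each $\mu$ at most $2^p$ boxes contribute. Put $\Phi_0:=\bu$. The Leibniz rule for $j\ge1$, and Cauchy's estimate for $j=0$, give
\begin{equation}\label{eq:derivatives}
\sup_{\cP}\|\partial^\alpha\Phi_j\|\lesssim h_j^{-|\alpha|}\qquad\text{for }|\alpha|\le pq_1.
\end{equation}

The operator $(Q_jf)(\mu):=\sum_{s\in\cX_j}\Phi_j(\mu)_s\,f(s)$ reproduces on $\cP$ all polynomials of degree less than $q_j$ in each variable. It only uses nodes within distance $2\sqrt p\,h_j$ of $\mu$. Taylor's formula at $\mu$, with~\eqref{eq:derivatives} and~\eqref{eq:relations}, yields
\begin{equation}\label{eq:interp}
\sup_\cP\|Q_j\Phi_{j-1}-\Phi_{j-1}\|\lesssim(h_j/h_{j-1})^{q_j}\le\tau^m.
\end{equation}

\medskip\noindent\emph{Step 4: the dictionary and its error.}
Identify $H_1,\dots,H_m$ with mutually orthogonal subspaces of $U$ that are orthogonal to $H_0:=\mathrm{span}\{\bu(s):s\in\cX_1\}$. For $\by=(\by_1,\dots,\by_m)$ with $\by_j\in H_j$, define
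\[
\bV\by:=\sum_{j=1}^m\Big(\sum_{s\in\cX_j}y_{j,s}\,\Phi_{j-1}(s)-\tau\by_j\Big).
\]
For each box of each level $j$, restrict $\bV$ to the $q_j^p$ coordinates of that box. Form from this restriction a block of $b$ vectors by formula~\eqref{eq:blocks}. Here $\bZ$ is given by Lemma~\ref{lem:block} with $\gamma=1$, which applies because $q_j^p\le r^{1/4}\le b/4$. The ranges of the isometries $\bJ$ of the various blocks are chosen orthogonal to each other and to $H_0,\dots,H_m$. Let $\cD$ be the union of all blocks. Its vectors have norm $\lesssim1$, so $\Sigma^{\max}_{2\omega r}\lesssim1$.

Given $\mu$, take $\by_j:=\tau^{j-1}\Phi_j(\mu)$. Then $\bV\by$ lies in the span of at most $2^pm$ blocks, hence of at most $r$ vectors. Telescoping gives
\[
\bV\by=\bu(\mu)-\tau^m\Phi_m(\mu)+\sum_{j=1}^m\tau^{j-1}(Q_j\Phi_{j-1}-\Phi_{j-1})(\mu).
\]
By~\eqref{eq:interp}, $\err_r(\cD)\lesssim\tau^m$. Thus $\err_r(\cD)\le\kappa^{1/16-m/8}\le\kappa^{-m/16}$.

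\medskip\noindent\emph{Step 5: the condition number.}
Let $\|\bz\|_0\le\omega r$ and $\xi:=\|\bU_K\bz\|$. Call a block \emph{full} if $\bz$ has more than $b/2$ nonzero entries in it. There are at most $2\omega r/b\le n$ full blocks. On each full block put $\by:=\bZ^{\mathrm T}\bz$ and $\tilde\bz:=\bZ\by$. On the other blocks let $\by$ and $\tilde\bz$ be zero.

Projection on the ranges of the isometries $\bJ$, together with Lemma~\ref{lem:block}, gives $\|\bz-\tilde\bz\|\le C\xi$. Since $\|\bz-\tilde\bz\|_0\le2\omega r$, we get $\|\bV\by\|=\|\bU_K\tilde\bz\|\lesssim\xi$. The components of $\bV\by$ in $H_0,\dots,H_m$ are
\[
\bff_0=\sum_{s\in\cX_1}y_{1,s}\bu(s),\qquad
\bff_j=\sum_{s\in\cX_{j+1}}y_{j+1,s}\Phi_j(s)-\tau\by_j\quad(1\le j<m),\qquad
\bff_m=-\tau\by_m.
\]
Each has norm $\lesssim\xi$. For $j\ge1$, the vector $\bff_j$ has $\lesssim1$ nonzero coordinates, so its $\ell_1$ norm is also $\lesssim\xi$.

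For $\bv\in H_j$ with $j\ge1$, define the moments $M_\alpha(\bv):=\sum_{s\in\cX_j}v_ss^\alpha$. By~\eqref{eq:series},
\[
|M_\alpha(\by_1)|=|\langle\bff_0,\be_\alpha\rangle|/c_\alpha\lesssim\xi\qquad\text{for }\max_i\alpha_i<q_1.
\]
If $1\le j<m$ and $\max_i\alpha_i<q_j$, polynomial reproduction gives $M_\alpha(\Phi_j(s))=s^\alpha$. Therefore
\[
M_\alpha(\by_{j+1})=\tau M_\alpha(\by_j)+M_\alpha(\bff_j).
\]
The $q_j$ decrease and $\tau\le1$. Adding at most $m$ terms, we obtain
\begin{equation}\label{eq:moments}
|M_\alpha(\by_{j+1})|\lesssim\xi\qquad\text{for }1\le j<m\text{ and }\max_i\alpha_i<q_j.
\end{equation}

The nodes in the support of $\by_{j+1}$ come from at most $n$ boxes. They thus lie in a tensor grid in $\cP$ with at most $nq_{j+1}\le q_j$ points in each direction. Let $P$ be the tensor Newton interpolant of $\Phi_j$ on this grid. It has degree less than $q_j$ in each variable. Its divided differences are bounded by derivatives of $\Phi_j$ of order at most $pnq_{j+1}$, whatever the spacing of the grid. The Newton basis polynomial of multidegree $\alpha$ has monomial coefficients of total modulus at most $2^{|\alpha|}$. By~\eqref{eq:derivatives} and~\eqref{eq:relations}, the norms of the monomial coefficients of $P$ have a sum $\lesssim1/\tau$. Now~\eqref{eq:moments} gives
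\[
\Big\|\sum_sy_{j+1,s}\Phi_j(s)\Big\|=\Big\|\sum_sy_{j+1,s}P(s)\Big\|\lesssim\xi/\tau.
\]
The formulas for the $\bff_j$ then give $\|\by_j\|\lesssim\xi/\tau^2$ for all $1\le j\le m$. Hence $\|\bz\|\le\|\by\|+C\xi\lesssim\xi/\tau^2$.

We conclude that $\kappa_{\omega r}(\cD)\lesssim\tau^{-2}$, so $\kappa_{\omega r}(\cD)\le\kappa^{1/16+1/2}\le\kappa$. With Step 4 and $m\ge c\Psi(r)$, this proves~\eqref{eq:goal}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BN} O.~Balabanov and A.~Nouy. Randomized linear algebra for model reduction. Part II: minimal residual methods and dictionary-based approximation. arXiv:1910.14378, 2019.

\bibitem{bonito} A.~Bonito, A.~Cohen, R.~DeVore, D.~Guignard, P.~Jantsch and G.~Petrova. Nonlinear methods for model reduction. arXiv:2005.02565, 2020.

\bibitem{CDD} A.~Cohen, W.~Dahmen and R.~DeVore. Orthogonal matching pursuit under the restricted isometry property. \emph{Constr. Approx.} 45, 2017.

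\bibitem{CDPW} A.~Cohen, R.~DeVore, G.~Petrova and P.~Wojtaszczyk. Optimal stable nonlinear approximation. \emph{Found. Comput. Math.} 22, 2022.

\bibitem{DNS} S.~Dahlke, E.~Novak and W.~Sickel. Optimal approximation of elliptic problems by linear and nonlinear mappings I, II. \emph{J. Complexity} 22, 2006.

\bibitem{eftang} J.~L.~Eftang, A.~T.~Patera and E.~M.~R{\o}nquist. An ``$hp$'' certified reduced basis method for parametrized elliptic partial differential equations. \emph{SIAM J. Sci. Comput.} 32, 2010.

\bibitem{EP} D.~Elbr\"achter and P.~Petersen. Compositional approximation can strictly outperform superpositional approximation. arXiv:2606.08727, 2026.

\bibitem{FM} M.~Fickus and D.~G.~Mixon. Numerically erasure-robust frames. \emph{Linear Algebra Appl.} 437, 2012.

\bibitem{kaulmann} S.~Kaulmann and B.~Haasdonk. Online greedy reduced basis construction using dictionaries. In \emph{Proceedings of ADMOS}, 2013.

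\bibitem{LMW} H.~Lin, V.~Mirrokni and D.~P.~Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

\bibitem{nouypasco} A.~Nouy and A.~Pasco. Dictionary-based model reduction for state estimation. arXiv:2303.10771, 2023.

\bibitem{PTK} R.~B.~Platte, L.~N.~Trefethen and A.~B.~J.~Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. \emph{SIAM Rev.} 53, 2011.

\bibitem{ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{temlyakov} V.~N.~Temlyakov. Nonlinear Kolmogorov widths. \emph{Math. Notes} 63, 1998.

\bibitem{wang} Y.~Wang. Random matrices and erasure robust frames. \emph{J. Fourier Anal. Appl.} 24, 2018.

\bibitem{zhang} T.~Zhang. Sparse recovery with orthogonal matching pursuit under RIP. \emph{IEEE Trans. Inform. Theory} 57, 2011.

\end{thebibliography}

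\end{document}
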